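# Honest Random Forests at a Fixed Design: Variance, Normality, and a Sharp Subsampling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a central limit theorem for honest random forests that places no restriction on the covariates, their dimension, the regression function, the splitting rule, or the leaf size. The error of the forest is measured from the forest-weighted average of the true conditional means. Its variance has two parts. One comes from reuse of observations. The other comes from pairs of observations that exchange the roles of choosing a leaf and filling it. If each tree chooses its splits from $o(n/\log n)$ outcomes, then the suitably scaled error is asymptotically normal given a quadratic statistic that records both parts. This holds even when the Hájek projection does not dominate and the variance remains random. The resulting confidence intervals require no refitting and are asymptotically valid for every honest forest. They are exact under a nondegeneracy condition that can be assessed from the data. The threshold $n/\log n$ is sharp: at any constant multiple of it, there is a forest of honest stumps for which no variance estimator gives a standard normal limit.

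## 1 Introduction

### 1.1 What is known and what is missing

The random forests of Breiman (2001) average trees that are fitted to overlapping data. O'Connell (2026) studies this average with the covariates held fixed. He calls the variance that survives infinite aggregation the *covariance floor*, estimates it by refitting on synthetic outcomes, and forms normal intervals. Two steps in that program remain unjustified. The explicit covariance formulas treat the weights as if they did not depend on the outcomes, and the normal approximation is not proved. He singles out honest forests as a promising setting for further inference.

The main limit theorems for outcome-dependent forests compare the forest with its Hájek projection. Mentch and Hooker (2016) use subsamples of size $m=o(\sqrt n)$. Wager and Athey (2018) allow $m=o(n/\log^d n)$ for honest trees in a fixed dimension $d$. They assume a covariate density bounded above and below, smooth conditional moments, and regularity of the splits; see also Athey et al. (2019). Peng et al. (2022) replace such assumptions by a bound on the ratio of a tree's variance to the variance of its projection.

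Other work concerns variance estimators and intervals for the mean of a bagged statistic (Xu et al., 2024; RoyChowdhury and Lam, 2026). Shi et al. (2024) obtain normal approximations by a different route, for weights that ignore the outcomes.

These results leave a basic question open. Is honesty itself enough for normal inference, whatever the covariates and the splitting rule, and how large may the subsamples be?

### 1.2 Results and approach

We show that honesty is enough, in the precise sense of Theorem 1, when the splits use $o(n/\log n)$ outcomes. Theorem 2 shows that this range cannot be enlarged. Corollary 1 gives the confidence intervals.

The proof does not linearize the forest. It uses the fact that a forest weight is an average of nonnegative quantities. After normalization, each weight defines a tilted distribution on subsamples, with density at most a power of $n$. Such a tilt permits two kinds of dependence. A weight may depend strongly on a few outcomes, which changes the variance but preserves normality. It may also depend weakly on many outcomes, with total relative effect of order $\sqrt{(m/n)\log n}$. This second effect determines the threshold.

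Several ingredients have precedents. The variance identity is a discrete form of the isometry for Skorokhod integrals. Integration by parts has been used to obtain normal and mixed normal limits for such integrals (Nourdin and Nualart, 2010; Last et al., 2024). Bayle et al. (2020) derive normality of cross-validation from an assumed stability property. Soloff et al. (2024) prove that bagging always provides additive stability. We need relative stability, which we obtain from the argument behind the level-$k$ inequalities of Boolean analysis (O'Donnell, 2014).

## 2 Honest Forests as Randomized Procedures

### 2.1 Outcomes, subsamples, and tree weights

Fix covariates $X_1,\dots,X_n$ and a prediction point $x$. All probabilities are conditional on them. Every object may change with $n$, except the constant $K$ below. Write $L=\log n$.

**Assumption 1 (Outcomes).** The outcomes $Y_i=\mu_i+\varepsilon_i$ are independent, with $\mathbb E\varepsilon_i=0$ and $\mathbb E\exp(|\varepsilon_i|/K)\le 2$.

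We write $\sigma_i^2=\mathbb E\varepsilon_i^2$. The assumption covers binary outcomes with arbitrary success probabilities.

A tree draws a set $J\subset\{1,\dots,n\}$, independently of $Y$, and uses the outcomes in $J$ to choose its splits.

**Assumption 2 (Subsampling).** For some $\pi\in(0,1)$, every index belongs to $J$ with probability $\pi$, and every set $E$ satisfies
$$\mathbb P(J=E)\le n^2\pi^{|E|}(1-\pi)^{n-|E|}.$$

This covers independent inclusion and sampling a fixed number of observations with or without replacement; see Appendix A.1.

Let $w_i=w_i(J,Y)$ be the weight that the tree gives to $Y_i$ at $x$. We average it over all remaining randomization, including the candidate features and the estimation sample.

**Assumption 3 (Honesty).** The $w_i$ are nonnegative and sum to one. Each $w_i$ depends on the outcomes only through $(Y_j:j\in J\setminus\{i\})$.

Any tree that is grown on $J$ and fills its leaves with observations outside $J$ qualifies. In particular, an ordinary greedy CART forest qualifies once its leaf values are recomputed from out-of-bag observations.

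### 2.2 The forest predictor and its target

Let $\mathbb E_J$ denote the average over $J$ with $Y$ fixed. Define
$$W_i=\mathbb E_Jw_i,\qquad f_\infty(x)=\sum_iW_iY_i,\qquad \bar\mu(x)=\sum_iW_i\mu_i .$$
The target $\bar\mu(x)$ is the true regression function averaged over the neighborhood that the forest selected. For binary outcomes it is a weighted average of true probabilities. We study the error
$$F=f_\infty(x)-\bar\mu(x)=\sum_iW_i\varepsilon_i .$$
Inference transfers to $\mu(x)$ whenever the smoothing bias $\bar\mu(x)-\mu(x)$ is negligible relative to the standard error.

## 3 Variance of Honest Forest Predictors

### 3.1 A finite-sample identity

Define a matrix $M$ by
$$M_{ii}=W_i,\qquad M_{ij}=W_i-\mathbb E_J[w_i\mid j\notin J]\quad(j\ne i).$$
An off-diagonal entry is the change in the weight of $i$ when we discard the trees that used $j$ for splitting. Put $r_i^2=\sum_jM_{ij}^2$ and
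$$V=\sum_iW_i^2\varepsilon_i^2+\sum_{i\ne j}\varepsilon_i\varepsilon_jM_{ij}M_{ji}. \tag{1}$$
We call the two sums the *reuse* term and the *exchange* term.

**Proposition 1 (Variance identity).** For every $\pi$, we have $\mathbb EF=0$ and $\mathbb EF^2=\mathbb EV$. Hence the covariance floor $C_T(x)=\operatorname{Var}f_\infty(x)$ satisfies
$$\bigl|C_T(x)^{1/2}-(\mathbb EV)^{1/2}\bigr|\le\{\operatorname{Var}\bar\mu(x)\}^{1/2}.$$

*Proof.* The weight $W_i$ is free of $Y_i$, so $\mathbb EF=0$. For $i\neq j$, the difference $W_i-M_{ij}$ is free of both $Y_i$ and $Y_j$. Write
$$W_iW_j-M_{ij}M_{ji}=(W_i-M_{ij})W_j+M_{ij}(W_j-M_{ji}).$$
The first product is free of $Y_j$ and the second is free of $Y_i$. Both have mean zero after multiplication by $\varepsilon_i\varepsilon_j$, which proves the identity. The last claim is the triangle inequality in $L^2$. ∎

### 3.2 The size of the exchange term

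**Proposition 2 (Relative stability).** There is an absolute constant $C$ such that, for $\pi\le1/2$ and every outcome vector,
$$r_i^2\le C\Bigl(1+\frac{\log n}{\log(1/\pi)}\Bigr)(W_i+n^{-2})^2 .$$

The proof is in Appendix A.1. Neither proposition needs the weights to sum to one, only that $0\le w_i\le1$. Since $|V|\le\sum_i\varepsilon_i^2r_i^2$, we obtain a fact that is useful in examples:

> **(N)** An honest component of the weights with $W_i\le1/n$ contributes $O(\sqrt{L/n})$ to $F$ in $L^2$, and the same order to $M$ in Frobenius norm.

**Example 1 (The exchange term cannot be dropped).** Let the outcomes be fair signs, and include indices in $J$ independently with $\pi=n^{-1/4}$. Take an even $k\sim n^{1/4}$ and divide $\{1,\dots,k\}$ into pairs $\{i,i'\}$. Let $X_i$ be the $i$th unit vector of $\mathbb R^k$ for $i\le k$, and zero otherwise. Let $x=(1,\dots,1)$.

A tree draws $i\le k$ uniformly. It splits on coordinate $i$ if $i\notin J$, $i'\in J$ and $Y_{i'}=1$, and otherwise makes no split. It then averages the outcomes outside $J$ in the leaf of $x$. If $J$ is the whole sample, it uses uniform weights.

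Put $b=\pi(1-\pi)/(2k)$, so that $kb^2\asymp n^{-3/4}$. By (N), the unsplit trees are negligible. The split trees give $W_i=M_{ii'}=b(1+Y_{i'})$ and contribute
$$b\sum_{\{i,i'\}}(Y_i+Y_{i'}+2Y_iY_{i'})$$
to $F$. The floor is therefore asymptotic to $3kb^2$. The reuse formula $\sum_i\sigma_i^2\mathbb EW_i^2$ gives $2kb^2$, and the Hájek projection has variance $kb^2$.

## 4 Normality and Its Threshold

### 4.1 A limit theorem for all honest forests

Let $\Lambda=L^{\lambda_0}$, where $\lambda_0$ is a sufficiently large absolute constant fixed in the proof. Define the scale $S>0$ by
$$S^4=\Bigl\{\sum_i(1+\varepsilon_i^2)r_i^2\Bigr\}^2+\Lambda^4\sum_iW_i^4 . \tag{2}$$
The first term ensures that $|V|\le S^2$. The second takes the place of a Lindeberg condition. It is negligible when $\Lambda^2\max_iW_i/\|W\|_2\to0$. Some such term is needed, because one observation can retain a fixed share of the weight (compare Chetverikov et al., 2026).

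**Theorem 1 (Universal normal approximation).** Suppose that Assumptions 1–3 hold and $\pi\log n\to0$. Then $(F/S,\,V/S^2)$ is tight, and every subsequential limit has the form
$$(\sqrt v\,Z,\;v),$$
where $v\ge0$ and $Z\sim\mathcal N(0,1)$ is independent of $v$. In particular, if $S^2/V_+=O_P(1)$, then
$$\frac{f_\infty(x)-\bar\mu(x)}{\sqrt V}\ \Longrightarrow\ \mathcal N(0,1).$$

The proof occupies Appendices A.2–A.5.

**Remark 1 (Scope).** The theorem applies to every sequence of designs, outcome laws and splitting rules satisfying the assumptions. The approximation is therefore uniform over them. It covers Example 1, where the Hájek projection misses two thirds of the variance. It also allows $v$ to be random, as happens when one outcome changes many weights at once.

**Remark 2 (Comparison with projection arguments).** Under independent inclusion, Bessel's inequality gives
$$\sum_{i\ne j}M_{ij}^2\le\frac{\pi}{1-\pi}\,\mathbb E_J\|w\|_2^2 .$$
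This makes the off-diagonal part negligible when $\pi$ is small relative to $\|W\|_2^2/\mathbb E_J\|w\|_2^2$. That ratio measures the correlation between trees, and it can be polynomially small when the trees are diverse. Theorem 1 does not involve it.

### 4.2 Sharpness

**Theorem 2 (Failure at $n/\log n$).** Fix $c>0$ and let $\beta=\sqrt c/32$. Suppose indices enter $J$ independently, with $c/\log n\le\pi\le1/2$. There is a forest of honest stumps, with one covariate and fair binary outcomes, such that $V/S^2\to1/2$ in probability and
$$\frac{F}{\sqrt V}\ \Longrightarrow\ \frac{Z-\beta}{\sqrt{1+\beta^2}} .$$
Consequently $\mathbb P(F>0)\to\Phi(-\beta)<1/2$, and no positive normalization of $F$, random or deterministic, has a standard normal limit.

The proof is in Appendix A.6. This forest has no smoothing bias and satisfies the nondegeneracy condition of Theorem 1. The subsample size is the only hypothesis that fails.

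## 5 Variance Estimation and Confidence Intervals

The matrix $M$ is determined by the tree weights and subsample records of the fitted forest. Only the errors in (1) and (2) need to be estimated. Let $\hat\mu_i$ be any pilot estimates such that
$$\sum_ir_i^2(\hat\mu_i-\mu_i)^2=o_P\Bigl(\sum_ir_i^2\Bigr). \tag{3}$$
No rate is required, and the pilot may use the same data. Define $\hat V$ and $\hat S$ by replacing $\varepsilon_i$ with $Y_i-\hat\mu_i$.

**Corollary 1 (Coverage).** Suppose that Assumptions 1–3 and (3) hold, and that $\pi\log n\to0$. For $\gamma\ge0$ let
$$I_\gamma=f_\infty(x)\pm z_{\alpha/2}\bigl(\hat V_++\gamma\hat S^2\bigr)^{1/2}.$$

1. For every $\gamma>0$, $\liminf_n\mathbb P\{\bar\mu(x)\in I_\gamma\}\ge1-\alpha$.
2. If $\hat S^2/\hat V_+=O_P(1)$, then $\mathbb P\{\bar\mu(x)\in I_0\}\to1-\alpha$.

*Proof.* Let $H_{ij}=\varepsilon_iM_{ij}$, so that $V=\operatorname{tr}H^2$ and $\|H\|_{\mathrm F}\le S$. By (3), replacing errors with residuals changes $H$ by $o_P(S)$ in Frobenius norm. Hence $\hat V-V=o_P(S^2)$. The triangle inequality also gives $\hat S/S\to1$ in probability.

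Along any convergent subsequence in Theorem 1, the studentized error tends to $Z\sqrt{v/(v+\gamma)}$. Its absolute value is at most $|Z|$, which proves the first claim. Under the condition in the second claim, $v>0$ almost surely and we may take $\gamma=0$. ∎

**Remark 3 (Classification without a pilot).** For outcomes in $[0,1]$, put $S_0^4=(\sum_ir_i^2)^2+\Lambda^4\sum_iW_i^4$. Then $|V|\le S_0^2$ and $S^2\le2S_0^2$. The same argument shows that $f_\infty(x)\pm z_{\alpha/2}S_0$ has asymptotic coverage at least $1-\alpha$, with no condition on the true probabilities.

## 6 Discussion

Honesty removes the dependence of a weight on its own outcome. It does not remove observation reuse when each tree redraws its samples, and it permits the exchange term in (1). Below the threshold, these two terms determine the limiting distribution of the error. At the threshold, a small shift in many outcomes can change by a constant factor how often a rare leaf is selected. Theorem 2 exploits this effect.

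**Contrasts and causal forests.** The appendix proves Theorem 1 for signed weights. It suffices that $|w_i|\le\bar w_i\le2$ and $\sum_i\bar w_i\ge1$, where both $w_i$ and $\bar w_i$ depend on the outcomes only through $Y_{J\setminus\{i\}}$. One computes $V$ from $w$, and computes $r_i$ and $S$ from $\bar w$. Taking $w=w(x_1)-w(x_2)$ and $\bar w=w(x_1)+w(x_2)$ covers contrasts between prediction points. Conditioning on treatments covers honest causal trees that compare treated and control means within a leaf.

**Limitations.** The results do not control smoothing bias. They do not assert normality for forests that fill leaves with the outcomes used to choose them. The exponent $\lambda_0$ has not been optimized, so (2) should be read as an asymptotic device. We have also not studied how few trees suffice to approximate $M$.

## 7 Conclusion

Conditional on the covariates, the error of an honest forest has an exact variance formula with a reuse term and an exchange term. The same two terms support asymptotically valid normal intervals for every splitting rule and in every dimension, provided that splits use $o(n/\log n)$ outcomes. The normal approximation behind them fails in any larger range of subsample sizes.

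## Appendix A: Proofs and Derivations

We work with signed weights $w$ and their envelope $\bar w$, as in Section 6. For ordinary forests, $\bar w=w$. The letter $C$ denotes an absolute constant.

### A.1 Reduction to independent inclusion and proof of Proposition 2

We first check Assumption 2 for the usual schemes, with $n\ge4$. A uniform subset of size $m=\pi n$ is independent inclusion conditioned on $|J|=m$. That event has probability at least $1/(n+1)$, since $m$ is a mode.

For $m\le n$ draws with replacement, take independent Poisson counts of mean $-m\log(1-1/n)$ and condition their total to equal $m$. The total has mean in $[m,m+1]$, so this event has probability at least $1/(e^2\sqrt m)$. In both cases the density is at most $n^2$.

Let $\xi_j=\mathbf 1\{j\in J\}$ and $\zeta_j=(\xi_j-\pi)/(1-\pi)$. Then $M_{ij}=\mathbb E_J[w_i\zeta_j]$ for $j\ne i$. Multiply $w$ and $\bar w$ by the density of $J$ with respect to independent inclusion. We may then take the $\xi_j$ to be independent without changing $W$ or $M$. Write $\langle\cdot\rangle$ for expectation over them.

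Next add $n^{-2}$ to each $\bar w_i$, so that
$$n^{-2}\le\bar w_i\le n^3 .$$
The probability measure $\nu_i(h)=\langle\bar w_ih\rangle/\langle\bar w_i\rangle$ now has density at most $n^5$.

*Proof of Proposition 2.* The Kearns–Saul inequality (see Berend and Kontorovich, 2013) states that
$$\log\langle e^{t(\xi_j-\pi)}\rangle\le\frac{(1-2\pi)t^2}{4\log\{(1-\pi)/\pi\}},$$
with the limiting value $t^2/8$ at $\pi=1/2$. Let $U=\sum_{j\ne i}c_j\zeta_j$ with $\|c\|_2=1$. For $t>0$, Jensen's inequality gives
$$t\,\nu_i(U)\le\log\nu_i(e^{tU})\le5L+Ct^2/\log(1/\pi).$$
Thus $\nu_i(U)\le C\sqrt{L/\log(1/\pi)}$. Finally, $\sum_{j\ne i}c_jM_{ij}=(W_i+n^{-2})\nu_i(U)$, and we maximize over $c$. ∎

### A.2 Moments under a tilted subsampling law

Until the end of Appendix A.5, $n$ is large and $\pi\le1/L$.

We may assume that $|\varepsilon_i|\le2L^2$. Indeed, the event $\max_i|\varepsilon_i|\le L^2$ has probability tending to one. Conditioning on it preserves independence and moves each mean by at most $n^{-10}$. Recentering changes $F$, $V$ and $S^4$ by $O(n^{-5})$, while $S\ge n^{-1/2}$. The addition of $n^{-2}$ to $\bar w_i$ likewise changes $S$ by a factor $1+o(1)$.

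**Lemma 1.** Let $g$ and $\bar w$ be functions of independent Bernoulli($\pi$) variables, with $|g|\le\bar w$ and $n^{-2}\le\bar w\le n^3$. Let all indices below range over any subset of these variables, of size at most $n$. Put
$$\bar W=\langle\bar w\rangle,\qquad r^2=\bar W^2+\sum_k\langle\bar w\zeta_k\rangle^2 .$$
For a vector $c$, put $U=\sum_kc_k\zeta_k$ and $[c]=\sqrt{\pi L}\,\|c\|_2+L\|c\|_\infty$. Then:

1. For $q\le3$, the sum of $\langle g\zeta_{k_1}\cdots\zeta_{k_q}\rangle^2$ over distinct indices is at most $CL^q\bar W^2$.
2. $|\langle gU\rangle|\le C[c]\bar W$.
3. $\|(\langle g\zeta_k\rangle)_k\|_2\le Cr$.
4. $\|(\langle gU\zeta_k\rangle)_k\|_2\le C[c]\,r$.

*Proof.* Let $\nu$ be the probability measure with density $\bar w/\bar W\le n^5$.

For part 1, let $P$ be a multilinear form of degree $q$ whose coefficients have Euclidean norm one. Bonami's inequality states that, evaluated at independent fair signs, $P$ has $L^s$ norm at most $(s-1)^{q/2}$ for $s\ge2$ (O'Donnell, 2014, Chapter 9). Each $\zeta_k$ is centered and lies in $[-1,1]$, so it is a conditional expectation of a fair sign. By Jensen's inequality, the bound also holds for $P(\zeta)$. Taking $s=L$ gives
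$$|\langle gP\rangle|\le\bar W\,\bigl(n^5\langle|P|^L\rangle\bigr)^{1/L}\le C\bar WL^{q/2}.$$
Part 1 follows by duality.

By Bernstein's inequality, the event $\{|U|>C[c]\}$ has probability at most $n^{-20}$. Its $\nu$-probability is therefore at most $n^{-15}$. Since $|U|\le n\|c\|_\infty$, part 2 follows.

For part 3, take $c_k=\langle g\zeta_k\rangle$. From $|\zeta_k|\le\xi_k+2\pi$ we get
$$|c_k|\le|\langle\bar w\zeta_k\rangle|+3\pi\bar W .$$
Entries with $|c_k|>6\bar W/L$ thus satisfy $|c_k|\le2|\langle\bar w\zeta_k\rangle|$, and together they have norm at most $2r$. Let $c'$ consist of the other entries. Part 2 gives
$$\|c'\|_2^2=\Bigl\langle g\sum_kc_k'\zeta_k\Bigr\rangle\le C\bar W(\|c'\|_2+\bar W),$$
so $\|c'\|_2\le C\bar W$.

For part 4, apply part 3 to $gU\mathbf 1\{|U|\le C[c]\}/(C[c])$. The complementary event contributes at most $n^{-14}\|c\|_\infty\bar W$ to each coordinate. ∎

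### A.3 A calculus for deleting observations

For $A\subset\{1,\dots,n\}$, define
$$W_i^A=\langle w_i\mid\xi_k=0\text{ for }k\in A\setminus\{i\}\rangle,\qquad \varepsilon_i^A=\varepsilon_i\mathbf 1\{i\notin A\}.$$
Define $\bar W_i^A$ in the same way from $\bar w_i$. For any array $G=(G^A)_A$, put
$$D_kG^A=G^A-G^{A\cup\{k\}},\qquad DG=(D_kG)_k .$$
The operators $D_k$ commute, and $D_kD_k=D_k$. In formulas for individual values, an omitted superscript means $A=\emptyset$ and the superscript $(j)$ means $A=\{j\}$.

For each $A$, form
$$a_i=\varepsilon_iW_i,\quad F=\sum_ia_i,\quad H_{ik}=D_ka_i,\quad V=\operatorname{tr}H^2,\quad r_i^2=\bar W_i^2+\|D\bar W_i\|^2 .$$
Define $S^A$ by (2), with $\bar W$ in place of $W$, and put $Q^A=(S^A)^4$. At $A=\emptyset$ these are the original quantities, up to the modifications made above.

Every quantity with superscript $A$ is free of $Y_A$. Moreover, $W_i^A=W_i^{A\cup\{i\}}$, and the same holds for $\bar W_i$. For all $i$ and $A$,
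$$\bar W_i^A\le S^A/\Lambda,\qquad\|\bar W^A\|_2\le S^A,\qquad\|a^A\|_2\le S^A. \tag{4}$$

The symbol $\ell$ denotes a quantity $CL^C$ that may change from line to line. Its constants never depend on $\Lambda$, which is chosen last.

Call an array $G$ with values in a Euclidean space *regular with envelope* $g$ if, for every outcome vector, every $A$ and every vector $c$,
$$\|G^A\|\le Cg^A, \tag{R1}$$
$$\sum_{j,k}\|D_jD_kG^A\|^2\le\ell\,(g^A)^2, \tag{R2}$$
$$\Bigl\|\sum_kc_kD_kG^A\Bigr\|\le\bigl(C\sqrt{\pi L}\,\|c\|_2+\ell\|c\|_\infty\bigr)g^A. \tag{R3}$$
The terms with $j=k$ in (R2) control the first differences.

**Lemma 2.** The arrays $W_i$, $DW_i$, $a$, $V$ and $Q$ are regular, with envelopes $\bar W_i$, $r_i$, $S$, $S^2$ and $Q$, respectively. Also $r_i\le\ell\bar W_i$.

*Proof.* Fix $A$ and apply Lemma 1 under the conditional law that defines $W_i^A$. A difference of $W_i^A$ in an index of $A\cup\{i\}$ is zero. For distinct indices outside that set,
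$$D_{k_1}\cdots D_{k_q}W_i^A=\langle w_i\zeta_{k_1}\cdots\zeta_{k_q}\rangle .$$
Parts 1 and 2 of Lemma 1 prove regularity of $W_i$ and the bound on $r_i$. Parts 3 and 1 prove (R1) and (R2) for $DW_i$. For (R3), note that
$$\sum_jc_jD_jD_kW_i^A=\langle w_iU\zeta_k\rangle+c_k\langle w_i\zeta_k(1-\zeta_k)\rangle .$$
Part 4 bounds the first vector on the right. The second has norm at most $4\pi\|c\|_2\bar W_i^A$, because $|\zeta_k(1-\zeta_k)|\le4\pi$. The same arguments apply to $\bar W_i$ and $D\bar W_i$. Directly from the definition, $\varepsilon_i$ is regular with envelope $(1+\varepsilon_i^2)^{1/2}$.

A sum of arrays that are regular with common constants is regular with the sum of their envelopes. A direct sum is regular with the root sum of squares of the envelopes. Neither operation changes the constants.

Regularity is also preserved by a bilinear product of norm at most one, with the product of the envelopes. To see this, use
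$$D_k(GG')=G\,D_kG'+D_kG\,G'-D_kG\,D_kG'. \tag{5}$$
The first two terms satisfy (R3), and the last contributes at most $\ell\|c\|_\infty gg'$. For $j\ne k$, apply (5) twice. Each resulting term either contains a $D_jD_k$ difference or is the product of a $D_j$ difference and a $D_k$ difference. Every factor is at most $\ell$ times its envelope, so (R2) follows.

Row $i$ of $H$ equals $\varepsilon_i(W_i\mathbf e_i+DW_i)$, where $\mathbf e_i$ is the $i$th unit vector. Thus $a$, $H$, $V$ and $Q$ are obtained by a bounded number of these operations, with the stated envelopes up to constants. ∎

We next set aside the few observations whose deletion has a large effect. Put
$$\kappa=\sqrt{\pi L}+1/L .$$
Let $\ell_0\ge1$ bound the factors $\ell$ in Lemma 2, and put $\tau=(L\ell_0)^{-2}$.

**Lemma 3.** There is a set $\mathcal K=\mathcal K(Y)$ with $|\mathcal K|\le\ell$ and the following property. Let $G$ be $a$, $V$ or $Q$, and let $g$ be its envelope at $\emptyset$. Let $E=\emptyset$, or $E=\{j\}$ with $j\notin\mathcal K$. Then
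$$\max_{k\notin\mathcal K}\|D_kG^E\|\le2\tau g,\qquad \Bigl\|\sum_{k\notin\mathcal K}c_kD_kG^E\Bigr\|\le C\kappa\|c\|_2\,g . \tag{6}$$

*Proof.* Put $t_k^2=\sum_j\|D_jD_kG\|^2$. Let $\mathcal K$ contain every $k$ for which $t_k>\tau g$ for one of the three arrays. By (R2), $|\mathcal K|\le3\ell_0/\tau^2$. The first bound in (6) follows from $D_kG^{(j)}=D_kG-D_jD_kG$.

For the second bound, start with $E=\emptyset$ and a unit vector $c$ supported outside $\mathcal K$. By (R3), the entries of size at most $\sqrt\tau$ contribute at most $(C\sqrt{\pi L}+\ell_0\sqrt\tau)g$. The remaining entries have $\ell^1$ norm at most $\tau^{-1/2}$, so they contribute at most $\sqrt\tau\,g$. Passing to $E=\{j\}$ changes the sum by at most $t_j\le\tau g$, by Cauchy–Schwarz. ∎

### A.4 Second moments with a random normalization

The next lemma extends Proposition 1 to sums divided by a power of $S$. The set $\mathcal K$ enters only through pathwise bounds, so its dependence on $Y$ causes no difficulty.

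**Lemma 4.** Let $p\in\{1,2\}$. Let $y_1,\dots,y_n$ be arrays in a common Euclidean space. Suppose that $y_j^A=y_j^{A\cup\{j\}}$, that $y_j^A$ is free of $Y_A$, and that
$$\|y_j^A\|^2+\sum_k\|D_ky_j^A\|^2\le\ell\,(\bar W_j^A)^2(S^A)^{2p-2}\qquad\text{whenever }j\in A. \tag{7}$$
Define
$$\mathcal E=S^{-2p}\sum_{j\notin\mathcal K}\varepsilon_j^2\Bigl(\|y_j\|^2+\sum_{k\notin\mathcal K}\|D_ky_j\|^2\Bigr).$$
Then
$$\mathbb E\Bigl\|S^{-p}\sum_j\varepsilon_jy_j\Bigr\|^2\le C\,\mathbb E\mathcal E+\ell/\Lambda .$$

*Proof.* Put $z_j^A=y_j^A/(S^{A\cup\{j\}})^p$. This is free of $Y_{A\cup\{j\}}$. By (4) and (7),
$$\|z_j^A\|\le\ell\,\bar W_j^A/S^{A\cup\{j\}}\le\ell/\Lambda. \tag{8}$$
Let $N_{jj}=\varepsilon_jz_j$ and $N_{jk}=\varepsilon_jD_kz_j$ for $k\neq j$. The proof of Proposition 1 gives
$$\mathbb E\Bigl\|\sum_j\varepsilon_jz_j\Bigr\|^2=\mathbb E\sum_{j,k}N_{jk}\cdot N_{kj}. \tag{9}$$

**Step 1: Rows and columns.** Call $k$ *exceptional at* $A$ if $|D_kQ^A|>Q^A/2$. By (R2), there are at most $\ell$ such indices, and $S^{A\cup\{k\}}\le\ell S^A$ for every $k$. If $k$ is not exceptional at $\{j\}$, then
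$$\|D_kz_j\|\le\frac{C}{(S^{(j)})^p}\Bigl(\|D_ky_j\|+\|y_j\|\,\frac{|D_kQ^{(j)}|}{Q^{(j)}}\Bigr). \tag{10}$$
Use (8) for the exceptional indices, and use (7), (10) and (R2) for the others. This gives
$$\sum_k\|N_{jk}\|^2\le\ell/\Lambda^2\qquad\text{for every }j.$$

For any $A$, we also have $\sum_j\|z_j^A\|^2\le\ell$. Here we use the last bound in (8) when $j$ is exceptional at $A$, and the first bound together with (4) otherwise. Taking $A=\emptyset$ and $A=\{k\}$ gives
$$\sum_j\|N_{jk}\|^2\le\ell\qquad\text{for every }k.$$

**Step 2: Bounding (9).** By Step 1 and Cauchy–Schwarz, the terms with $j$ or $k$ in $\mathcal K$ total at most $\ell/\Lambda$ in absolute value.

The other terms total at most $\sum_{j,k\notin\mathcal K}\|N_{jk}\|^2$. For these indices, (6) shows that $S^{(j)}$ is comparable to $S$ and that $k$ is not exceptional at $\{j\}$. It also gives
$$\sum_{k\notin\mathcal K}(D_kQ^{(j)})^2\le C\kappa^2Q^2 .$$
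By (10), these terms total at most $C\mathcal E$.

**Step 3: Restoring the common denominator.** Consider $\sum_j\varepsilon_j(S^{-p}y_j-z_j)$. The indices in $\mathcal K$ contribute at most $\ell/\Lambda$, by (8) and $S^{(j)}\le\ell S$. The others contribute at most
$$CS^{-p}\sum_{j\notin\mathcal K}|\varepsilon_j|\,\|y_j\|\,|D_jQ|/Q\le C\sqrt{\mathcal E},$$
by (6) and Cauchy–Schwarz. Combining this with Step 2 proves the lemma. ∎

**Lemma 5.** Let $\Gamma=\sum_ia_iD_iF$. If $\lambda_0$ is large enough, then
$$\mathbb E\frac{F^2}{S^2}\le C,\qquad\mathbb E\frac{\|DF\|^2}{S^2}\le\ell,\qquad\mathbb E\frac{(\Gamma-V)^2}{S^4}\le C\kappa^2 .$$

*Proof.* We apply Lemma 4 three times, taking $\lambda_0$ large enough that $\ell/\Lambda\le L^{-2}$ in each application.

First take $p=1$ and $y_j=W_j$. Lemma 2 gives (7) and $\mathcal E\le C$.

Next take $p=1$ and $y_j=W_j\mathbf e_j+DW_j$. Then $\sum_j\varepsilon_jy_j=DF$. Lemma 2 gives (7) and $\mathcal E\le\ell$.

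For the last bound, use $D_iF=\sum_jH_{ji}$ and $a_i-H_{ij}=a_i^{(j)}$ to write
$$\Gamma-V=\sum_j\varepsilon_jy_j,\qquad y_j^A=a^{A\cup\{j\}}\cdot DW_j^A .$$
Take $p=2$. Condition (7) holds because $a\cdot DW_j$ is regular with envelope $Sr_j\le\ell S\bar W_j$.

Fix $j\notin\mathcal K$. By (4) and (6), $\|a^{(j)}\|_2\le2S$ and $\|a^{(j)}\|_\infty\le\ell S/\Lambda$. Property (R3) for $W_j$ then gives $|y_j|\le C\kappa S\bar W_j$. By (5),
$$D_ky_j=a^{(j)}\cdot D_kDW_j+D_ka^{(j)}\cdot DW_j-D_ka^{(j)}\cdot D_kDW_j .$$
We bound the Euclidean norm of each term over $k\notin\mathcal K$.

- The first is the $k$th coordinate of $\sum_ia_i^{(j)}D_iDW_j$. Its norm is at most $C\kappa Sr_j$, by (R3).
- The second has norm at most $C\kappa S\|DW_j\|\le C\kappa Sr_j$, by the adjoint of the operator bound in (6).
- The third has norm at most $2\tau S\sqrt{\ell_0}\,r_j\le C\kappa Sr_j$, by (6) and (R2).

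Therefore $\mathcal E\le C\kappa^2S^{-2}\sum_j\varepsilon_j^2r_j^2\le C\kappa^2$. ∎

### A.5 Proof of Theorem 1

Put $T_n=F/S$ and $v_n=V/S^2$. Lemmas 2 and 5 give $|v_n|\le C$ and $\mathbb ET_n^2\le C$, so the pair is tight.

**Step 1: Integration by parts.** Let $\phi$ be a smooth, compactly supported function on $\mathbb R^2$. Constants in this proof may depend on $\phi$. Define
$$\Psi^A=\frac1{S^A}\,\phi\Bigl(\frac{F^A}{S^A},\frac{V^A}{(S^A)^2}\Bigr).$$
The product $W_i\Psi^{(i)}$ is free of $Y_i$, so $\mathbb E[a_i\Psi^{(i)}]=0$. Hence
$$\mathbb E[T_n\phi(T_n,v_n)]=\mathbb E\sum_ia_iD_i\Psi. \tag{11}$$
By (4), both $|a_i|/S$ and $|a_i|/S^{(i)}$ are at most $\ell/\Lambda$. The indices in $\mathcal K$ therefore contribute $O(\ell/\Lambda)$.

**Step 2: Taylor expansion.** The function $\psi(t,v,q)=q^{-1/4}\phi(tq^{-1/4},vq^{-1/2})$ has bounded first and second derivatives on $\mathbb R^2\times[1/2,2]$. Also
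$$S\Psi^{(i)}=\psi\bigl(F^{(i)}/S,\;V^{(i)}/S^2,\;Q^{(i)}/Q\bigr).$$
For $i\notin\mathcal K$, the last argument lies in $[1/2,2]$. Thus
$$S\,D_i\Psi=\partial_1\phi\,\frac{D_iF}S+\partial_2\psi\,\frac{D_iV}{S^2}+\partial_3\psi\,\frac{D_iQ}Q+R_i,$$
where the derivatives are evaluated at $(T_n,v_n)$ or $(T_n,v_n,1)$, and
$$|R_i|\le C\Bigl\{\frac{(D_iF)^2}{S^2}+\frac{(D_iV)^2}{S^4}+\frac{(D_iQ)^2}{Q^2}\Bigr\}.$$

Multiply by $a_i/S$ and sum over $i\notin\mathcal K$. The second and third terms give $O(\kappa)$, by (4) and (6). The remainders have expected total $O(\ell/\Lambda)$, by (R2) and Lemma 5. Restoring the indices of $\mathcal K$ to the first term costs at most $(\ell/\Lambda)\|DF\|/S$, whose expectation is $O(\ell/\Lambda)$. So (11) equals
$$\mathbb E\bigl[\partial_1\phi(T_n,v_n)\,\Gamma/S^2\bigr]+O(\kappa+\ell/\Lambda).$$

Only finitely many exponents have appeared in the factors $\ell$. None depends on $\Lambda$, $K$ or $\phi$. Fix $\lambda_0$ to exceed all of them by three. Lemma 5 now gives
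$$\mathbb E\bigl[T_n\phi(T_n,v_n)-v_n\,\partial_1\phi(T_n,v_n)\bigr]=O\bigl(\sqrt{\pi\log n}+1/\log n\bigr). \tag{12}$$

**Step 3: Identifying the limit.** Let $(T,v)$ be a subsequential limit. By (12),
$$\mathbb E[T\phi(T,v)]=\mathbb E[v\,\partial_1\phi(T,v)].$$
Since $\mathbb ET^2<\infty$ and $v$ is bounded, a cutoff argument extends this identity to $\phi(t,v)=e^{\mathrm ist}\chi(v)$, for any real $s$ and smooth $\chi$. It follows that
$$\frac{d}{ds}\,\mathbb E\bigl[e^{\mathrm isT+s^2v/2}\chi(v)\bigr]=\mathbb E\bigl[(\mathrm iT+sv)\,e^{\mathrm isT+s^2v/2}\chi(v)\bigr]=0 .$$
Hence $\mathbb E[e^{\mathrm isT}\mid v]=e^{-s^2v/2}$. This forces $v\ge0$ and shows that $T$ is conditionally $\mathcal N(0,v)$.

If $S^2/V_+=O_P(1)$, then $v>0$ almost surely. Every subsequential limit of $F/\sqrt V$ is then standard normal. ∎

### A.6 Proof of Theorem 2

Code the outcomes as fair signs, so that $\varepsilon_i=Y_i$. Let $X_i=i$ and $x=1$. Put
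$$k=\lfloor\sqrt n\rfloor,\qquad A=\{1,\dots,k\},\qquad\delta=\beta/\sqrt k,\qquad g=n^{-1/8}\prod_{j\in J\cap A}\Bigl(1+\frac\delta\pi Y_j\Bigr).$$
Since $\delta/\pi\to0$, we have $g>0$ for large $n$.

The tree splits between $X_k$ and $X_{k+1}$ with probability $\min(1,g)\,|A\setminus J|/k$. Otherwise it makes no split. It averages the outcomes outside $J$ in the leaf of $x$, using uniform weights if $J$ is the whole sample. This rule is honest.

**Step 1: Negligible terms.** The split trees contribute $\min(1,g)(1-\xi_i)/k$ to $w_i$ for $i\in A$. By (N), the unsplit trees contribute $O_P(\sqrt{L/n})=o_P(n^{-3/8})$ to $F$ and to $M$.

We may replace $\min(1,g)$ by $g$. Averaging over both $J$ and $Y$, for large $n$,
$$\mathbb E(g-1)_+\le\mathbb Eg^{32}\le n^{-4}\bigl\{1+\pi(32\delta/\pi)^2\bigr\}^k\le n^{-4}e^{c/\pi}\le n^{-3}.$$
The replacement therefore changes all entries of $M$ by $O_P(n^{-3})$, uniformly.

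**Step 2: The main term.** Define
$$G=(1-\pi)\,n^{-1/8}k^{-1/2}\prod_{j\in A}(1+\delta Y_j),\qquad Z_n=k^{-1/2}\sum_{j\in A}Y_j .$$
The logarithm of the product is $\beta Z_n-\beta^2/2+o(1)$. So $G$ has exact order $n^{-3/8}$ in probability. By independence of the $\xi_j$, the main component of the weights satisfies
$$W_i=\frac{G}{\sqrt k\,(1+\delta Y_i)},\qquad M_{ij}=W_i\,\frac{\delta Y_j}{1+\delta Y_j}\qquad(i,j\in A,\ i\ne j),$$
and its other entries vanish.

Using $Y_i/(1+\delta Y_i)=(Y_i-\delta)/(1-\delta^2)$ and restoring the negligible terms, we obtain
$$\frac FG=Z_n-\beta+o_P(1),\qquad\frac V{G^2}=1+\beta^2+o_P(1),\qquad\frac{\sum_ir_i^2}{G^2}=1+\beta^2+o_P(1).$$
Finally, $\Lambda\|W\|_4=O_P(\Lambda Gk^{-1/4}+\Lambda n^{-3/4})=o_P(G)$, and $1+\varepsilon_i^2=2$. Hence $V/S^2\to1/2$. The stated limit follows from the central limit theorem for $Z_n$. ∎
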